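\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asp}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pmeta}{\mathbb{P}_{\mathrm{meta}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Two Samples per Task: Minimax Rates for\\ Transfer Learning of Conditional Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional diffusion model is often adapted to a new task by reusing a condition encoder learned on other tasks. The known guarantees require each source task to be large enough to fit its own score network, so their error does not vanish as small tasks accumulate. We determine the minimax rate of this problem, up to logarithmic factors, for every number $K$ of source tasks, every number $n$ of samples per source task and every number $m$ of target samples. The tasks share an unknown Lipschitz representation and an unknown law of the condition. No task diversity is assumed. The rate has a regime governed by the number $n(n-1)K$ of within-task pairs. One sample per task is useless. With two, polynomially many tasks give the rate of a learner who knows the representation, although no source task can itself be estimated. The common law of the condition cannot be dropped. Without it, and for representations of dimension $d_y\ge4$, no number of tasks helps to reach error $\eps$ unless each has order $\eps^{-d_y/8}$ samples.
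\end{abstract}

\section{Introduction}

A conditional diffusion model (CDM) generates data $x$ from a condition $y$ by reversing a noising process \cite{song}. Such models are now a standard tool for image synthesis \cite{rombach} and robot control \cite{chi}. Data for any one application are often scarce, so a model is usually pre-trained on other tasks and then adapted \cite{ruiz}.

Cheng, Xie, Zhang and Zhang \cite{cheng} proposed a statistical model for this practice. In every task, $x\in\R^{d_x}$ depends on $y\in[0,1]^{D_y}$ only through a shared feature $h_*(y)\in[0,1]^{d_y}$. With $K$ random source tasks of size $n$ and $m$ target samples, they bound the total variation error on the target by
\begin{equation}\label{eq:cheng}
\widetilde{\mathcal O}\Big((m\wedge n)^{-\frac1{d_x+d_y+9}}+K^{-\frac1{D_y+2}}\Big).
\end{equation}
Under a task diversity assumption, $K$ improves to $nK$. They give no lower bound.

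Both of their bounds contain a term in $n$ alone, because pre-training fits a separate score network to each source task. The number of samples in \emph{each} task must therefore be exponential in $d_x+d_y$. Yet a corpus organized by user, subject or patient tends to have very many tasks with a handful of examples each. This leads to the question:
\begin{center}
\emph{What is the best accuracy that transfer can give for each $(m,n,K)$,\\ and can tasks too small to be learned still teach the representation?}
\end{center}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Law of $y$ & Task size & Error on the target\\
\midrule
any \cite{cheng} & any & at most $(m\wedge n)^{-\frac1{d_x+d_y+9}}+K^{-\frac1{D_y+2}}$\\
\midrule
common & $n=1$ & $m^{-\frac1{d_*+2}}+m^{-\frac1{D_y+2}}$\\
common & $n=2$ & $m^{-\frac1{d_*+2}}+\big(m^{-\frac1{D_y+2}}\wedge K^{-\frac1{D_y+d_y+4}}\big)$\\
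common & any & the rate \eqref{eq:rate}\\
task-dependent & any & at least $m^{-\frac1{D_y+2}}\wedge n^{-\frac8{d_y}}$, for all $K$\\
\bottomrule
\end{tabular}
\caption{Rates up to logarithmic factors, with $d_*=\max\{d_y,(d_x+d_y)/2\}$. The three middle rows are minimax rates. The row $n=2$ is shown for $d_x\le D_y+d_y$, and the last row needs $d_y\ge4$.}
\label{tab}
\end{table}

We answer this question when all tasks draw their conditions from the same unknown law, as when they use one pool of prompts. This assumption is customary in the theory of representation learning \cite{tripuraneni,xu}. Table~\ref{tab} gives an overview, and our contributions are as follows.
\begin{itemize}
\item Section~\ref{sec:gen} analyzes a pre-training objective that compares two samples of one task and never needs an accurate task-specific head. Theorem~\ref{thm:pair} is an oracle inequality for any finite class of discrete encoders. Its estimation error tends to zero as $K\to\infty$ for each fixed $n\ge2$.
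\item Section~\ref{sec:dist} contains the main result, Theorem~\ref{thm:main}: upper and lower bounds that match up to a power of $\log m$, for all $m,n,K$ and all dimensions. The upper bound is attained by a CDM with an explicit score.
\item Theorem~\ref{thm:free} shows that the assumption on the conditions is essential. In the unrestricted model of \cite{cheng}, an error floor polynomial in $n$ holds for every estimator and every $K$.
\end{itemize}

\subsection{Related Works}

\paragraph{Distribution Estimation with Diffusion Models}
Single-task rates are known for unconditional \cite{oko,wibisono} and conditional \cite{fu,tang} models. The transfer result closest to ours is \cite{cheng}, whose regularity assumptions we adopt. Later work treats frozen and adapted encoders for flow matching under a calibration assumption between source and target \cite{huang}, and group-specific corrections to a pooled score \cite{yang}. These papers do not give minimax rates for many small tasks.

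\paragraph{Meta-learning with Few Samples per Task}
The general bounds of \cite{baxter,maurer,tripuraneni} also contain a term that decays only in $n$. For noiseless classification, \cite{aliakbarpour,alon} identify when a bounded $n$ is enough. For linear representations, products of independent samples from one task are used in \cite{kong,duchi}, and minimax rates for the shared subspace are studied in \cite{niu,cai}. Linear heads on kernel features are treated in \cite{meunier}, and the allocation of samples among tasks is studied for a different model in \cite{tabular}. In our problem the encoder and the heads are both nonparametric, and the tasks need not identify the encoder.

\paragraph{Pairwise Statistics and Exchangeability}
Estimating a covariance from off-diagonal products is classical in sparse functional data analysis \cite{yao}. Our objective is a $k$-means criterion for such a covariance, and resembles a spectral contrastive loss \cite{haochen}. Treating the target as one more exchangeable task is the reduction from meta-learning to multi-task learning in \cite{aliakbarpour}. Theorem~\ref{thm:free} builds on the fact that finitely exchangeable laws are signed mixtures of product laws \cite{janson}. We need a version with bounded weights, which we prove.

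\section{Preliminaries and Problem Setup}

\paragraph{Notations}
Norms of vectors are Euclidean. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\phi$ for the standard Gaussian density. The letters $c,C$ and the symbol $\lesssim$ stand for constants. These are absolute in Section~\ref{sec:gen} and Appendix~\ref{app:gen}. Elsewhere they may depend on the dimensions and on $C_1,C_2,L,B$ below.

\subsection{Conditional Diffusion Models}

For a density $p$, let $p_t$ be the density of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, where $X\sim p$ and $Z\sim\phi$ are independent. A CDM with score $\widehat s$ runs
\begin{equation}\label{eq:sde}
\dif X_t=\big(X_t+2\widehat s(X_t,y,T-t)\big)\dif t+\sqrt2\,\dif W_t,\qquad X_0\sim\phi,
\end{equation}
and returns $X_{T-T_0}$, whose law we denote by $\widehat\P_{x|y}$. With score $\nabla\log p_t$ and initial law $p_T$ in place of $\phi$, the output has density $p_{T_0}$ \cite{anderson}.

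\subsection{Transfer through a Shared Representation}

A task is a law $\P$ on $\R^{d_x}\times[0,1]^{D_y}$. The target $\P^0$ and the sources $\P^1,\dots,\P^K$ are independent draws from an environment $\Pmeta$. We observe $m$ independent samples from the target and $n$ from each source. The first three assumptions are those of \cite{cheng}, imposed on every task of the environment.

\begin{asp}[Tails]\label{asp:tail}
The joint density is $\mathcal C^2$, and $p(x|y)\le C_1e^{-C_2\|x\|^2}$.
\end{asp}
\begin{asp}[Shared representation]\label{asp:rep}
One $L$-Lipschitz map $h_*:[0,1]^{D_y}\to[0,1]^{d_y}$, with $1\le d_y\le D_y$, serves all tasks: $p(x|y)=g^\P(x,h_*(y))$ for a $\mathcal C^2$ function $g^\P$, called the head.
\end{asp}
\begin{asp}[Score regularity]\label{asp:lip}
The map $\nabla_x\log g^\P(x,w)$ is $L$-Lipschitz in each of $x$ and $w$, and has norm at most $B$ at $x=0$.
\end{asp}
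\begin{asp}[Common law of the condition]\label{asp:common}
All tasks have the same $y$-marginal $\mu$.
\end{asp}

The learner knows neither $h_*$, nor $\mu$, nor the environment. The density of $\mu$ need not be bounded above or below by any given constant. The minimax risk is
\[
\mathfrak R(m,n,K)=\inf_{\widehat\P}\ \sup_{\Pmeta}\Big(\E\,\E_{y\sim\mu}\TV^2\big(\widehat\P_{x|y},\P^0_{x|y}\big)\Big)^{1/2}.
\]
The infimum is over all estimators, and the supremum is over environments satisfying Assumptions~\ref{asp:tail}--\ref{asp:common}. The outer expectation is over tasks and samples.

\subsection{Discrete Encoders and Table Heads}

We will reduce density estimation to several regression problems of the following form. A \emph{response} of dimension $J$ is a random vector $z$, computed from $x$ with independent randomization, such that in every task
\begin{equation}\label{eq:resp}
z\in\{0,\pm\sqrt J e_1,\dots,\pm\sqrt Je_J\},\qquad \P(z_u\ne0\mid y)\le 1/J\quad(1\le u\le J).
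\end{equation}
For $J=1$ this covers regression with labels in $[-1,1]$, by random rounding. Put $\theta^\P(y)=\E[z|y]$. Then
\begin{equation}\label{eq:facts}
\sqrt J\,\|\theta^\P(y)\|_\infty\le1,\qquad \|\theta^\P(y)\|\le1,\qquad \E[\langle z,f\rangle^2\mid y]\le\|f\|^2\quad(f\in\R^J).
\end{equation}

An \emph{encoder} is a measurable map $h$ from conditions to a set of $M$ codes. A \emph{table} assigns a vector in $\R^J$ to each code, so it has $MJ$ parameters. For a code $c$, let $\mu_c=\mu(h=c)$ and let $\theta_c^\P$ be the $\mu$-mean of $\theta^\P$ on $\{h=c\}$. Means over null sets are taken to be zero. The error of the best table is
\[
\cL(\P,h)=\int\big\|\theta^\P(y)-\theta^\P_{h(y)}\big\|^2\dif\mu(y)\in[0,1].
\]

\section{Statistical Guarantees for Pairwise Pre-training}\label{sec:gen}

This section uses only \eqref{eq:resp} and Assumption~\ref{asp:common}. Let $\cH$ be any finite class of encoders with $M$ codes. The proofs are in Appendix~\ref{app:gen}.

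\subsection{Scoring an Encoder without Learning the Tasks}

If $(y,z)$ and $(y',z')$ are independent samples of the same task, then
\begin{equation}\label{eq:idea}
\cL(\P,h)=\int\|\theta^\P\|^2\dif\mu-\E\Big[\frac{\one\{h(y)=h(y')\}}{\mu_{h(y)}}\langle z,z'\rangle\Big].
\end{equation}
The first term is free of $h$, so encoders can be ranked by averaging the second over many tasks. Two obstacles remain. The weights $1/\mu_c$ are unknown and unbounded. Also, an encoder chosen after seeing the data can inflate the average by placing many like samples under one code.

For the first obstacle, fix a finite partition of the condition space into cells $v$ on which every $h\in\cH$ is constant, and write $\mu_v=\mu(v)$. Call numbers $\nu_v\ge0$ \emph{$\omega$-accurate weights} if
\begin{equation}\label{eq:weights}
\mu_v\le2\nu_v\ \text{ for all }v,\qquad \sum_v\frac{(\mu_v-\nu_v)^2}{\nu_v}\le\omega,
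\end{equation}
with $0/0=0$. If $\mu$ is known we may take $\omega=0$. Otherwise, Lemma~\ref{lem:weights} builds such weights from unlabeled conditions.

Let $n\ge2$ and $\delta\in(0,1)$, and set
\[
n_0=\lfloor n/2\rfloor,\quad H=\log\frac{8|\cH|}\delta,\quad \iota=\log\frac{2nKMJ}\delta,\quad
\tau=\sqrt{\frac{MJ\iota H}{n_0^2K}},\quad \lambda_c=\frac\tau M+\sum_{v:\,h(v)=c}\nu_v .
\]
Split the data of task $k$ into halves $(y_i^k,z_i^k)_{i\le n_0}$ and $(\tilde y_i^k,\tilde z_i^k)_{i\le n_0}$, and define
\[
U(h)=\frac1{n_0^2K}\sum_{k=1}^K\sum_{i,i'=1}^{n_0}\frac{\one\{h(y_i^k)=h(\tilde y_{i'}^k)\}}{\lambda_{h(y_i^k)}}\,\langle z_i^k,\tilde z_{i'}^k\rangle .
\]
For the second obstacle, call $h$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\#\{i\le n_0:\ h(y_i^k)=c,\ (z_i^k)_u\ne0\}\le 4n_0\lambda_c/J+\iota\qquad\text{for all }k,c,u.
\end{equation}
The \emph{pairwise estimator} $\widehat h$ maximizes $U$ over the balanced encoders in $\cH$. Ties are broken by a fixed order on $\cH$. If no encoder is balanced, it returns the first one. This rule is symmetric in the tasks.

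\subsection{Results for Fixed Tasks: Removing the Per-Task Floor}

\begin{thm}\label{thm:pair}
Fix tasks $\P^1,\dots,\P^K$ and $\omega$-accurate weights, and let $\bar\cL(h)=\frac1K\sum_k\cL(\P^k,h)$. For all $n\ge2$ and $K\ge1$, with probability at least $1-\delta$,
\[
\bar\cL(\widehat h)\le3\min_{h\in\cH}\bar\cL(h)+C\bigg(\omega+\frac{H}{nK}+\sqrt{\frac{MJ\iota}{n}\cdot\frac{H}{nK}}\bigg).
\]
\end{thm}

\paragraph{Improving Sample Efficiency}
Bounds for joint empirical risk minimization, such as \cite[Proposition 3.3]{cheng}, have the shape $(\text{head size})/n+(\text{encoder size})/(nK)$. Theorem~\ref{thm:pair} replaces the first term by the geometric mean of the two. The bound stays informative when a head has far more parameters than its task has samples.

\subsection{Results for a New Task: Meta-Learning Perspective}

To pass from the source tasks to a fresh one, we use that $\cL(\P,h)$ is an average over pairs of conditions. The usual PAC-Bayesian change of measure \cite{catoni}, applied to that pair, gives the following.

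\begin{prop}\label{prop:meta}
Let $b>0$. Suppose that $h(y)=h(y')$ implies $\|\theta^\P(y)-\theta^\P(y')\|^2\le b$, for all $h\in\cH$ and all tasks. If $\P^1,\dots,\P^K$ are independent draws from $\Pmeta$, then
\[
\E\max_{h\in\cH}\Big[\E_{\P\sim\Pmeta}\cL(\P,h)-2\bar\cL(h)\Big]\le\frac{b\log M}K .
\]
\end{prop}

\begin{prop}[Fitting the table]\label{prop:table}
Fix $h$ and $\P$, and draw $m$ samples. Let $\widehat\theta(y)$ be the average response among the samples with code $h(y)$, or zero if there are none. Then
\[
\E\int\|\widehat\theta-\theta^\P\|^2\dif\mu\le\cL(\P,h)+\frac{3MJ}m.
\]
\end{prop}

The value $b=4$ is always allowed. So if we freeze the pairwise estimator and fit a table to the target, the three results give
\begin{equation}\label{eq:frozen}
\E\int\|\widehat\theta-\theta^{\P^0}\|^2\dif\mu\lesssim
\min_{h\in\cH}\E_{\P}\cL(\P,h)+\frac{MJ}m+\frac H{nK}+\sqrt{\frac{MJ\iota H}{n^2K}}+\frac{\log M}K+\omega+\delta .
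\end{equation}

\section{End-to-End Distribution Estimation at the Minimax Rate}\label{sec:dist}

We now apply the pairwise estimator once for each spatial scale of $x$, and show that the outcome cannot be improved. The proofs are in Appendix~\ref{app:dist}.

\subsection{Multiscale Approximation}

\begin{lemma}\label{lem:scales}
Let Assumptions~\ref{asp:tail}--\ref{asp:lip} hold, and let $\Omega=[-R,R]^{d_x}$ with $R\ge1$. For each $j\ge0$ there is a response of dimension $J_j\lesssim2^{jd_x}$ whose mean $\theta_j^\P$ satisfies
\begin{equation}\label{eq:scale-lip}
\|\theta_j^\P(y)-\theta_j^\P(y')\|\lesssim R\,2^{-j}\,\|h_*(y)-h_*(y')\|.
\end{equation}
For each $j_*$ there is a fixed linear map from vectors $(\widehat\theta_j)_{j\le j_*}$ to functions $\widehat g$ supported on $\Omega$ such that, for all tasks and all $y$,
\begin{equation}\label{eq:recon}
\|\widehat g-p(\cdot|y)\|_{L^1(\Omega)}^2\lesssim R^{2d_x}\Big(\sum_{j\le j_*}\|\widehat\theta_j-\theta_j^\P(y)\|^2+R^4\,16^{-j_*}\Big).
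\end{equation}
\end{lemma}

By \eqref{eq:scale-lip}, fine details of the density vary slowly with the condition. At scale $a=2^{-j}$, an encoder of resolution $\eps/a$ is enough for accuracy $\eps$. The scales with the largest responses thus need only the coarsest encoders, and we learn a separate encoder for each scale.

We normalize the positive part of $\widehat g$ to a density $\widehat p(\cdot|y)$ and run \eqref{eq:sde} with $\widehat s=\nabla\log\widehat p_t$. This score depends on $y$ only through its codes at the $\mathcal O(\log m)$ scales.

\subsection{Distribution Estimation Error Bound}

Let $d_*=\max\{d_y,(d_x+d_y)/2\}$, and define
\begin{align}
\eps_{\rm pair}&=\max\Big\{a\eta:\ 0<\eta\le a\le1,\ \ m\,a^2\eta^{D_y+2}\le1,\ \ n(n-1)K\,a^{d_x+4}\eta^{D_y+d_y+4}\le1\Big\},\label{eq:prog}\\
\eps_*&=m^{-\frac1{d_*+2}}+(m+nK)^{-\frac1{D_y+2}}+K^{-\frac12}m^{-\frac1{D_y+2}}+\eps_{\rm pair}.\label{eq:rate}
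\end{align}
If $d_x\le D_y+d_y$, then replacing $(a,\eta)$ by $(1,a\eta)$ preserves the constraints in \eqref{eq:prog}. In that case
\[
\eps_{\rm pair}=m^{-\frac1{D_y+2}}\wedge\big(n(n-1)K\big)^{-\frac1{D_y+d_y+4}}.
\]

\begin{thm}[Minimax rate]\label{thm:main}
For all $m,n,K\ge1$ there is a CDM estimator such that, under Assumptions~\ref{asp:tail}--\ref{asp:common},
\[
\Big(\E\,\E_{y\sim\mu}\TV^2\big(\widehat\P_{x|y},\P^0_{x|y}\big)\Big)^{1/2}\le C\log^C(2m)\,\eps_* .
\]
Conversely, if $L\ge4$, $C_1\ge1$ and $C_2\le1/2$, then $\mathfrak R(m,n,K)\ge c\,\eps_*$.
\end{thm}

The first term of \eqref{eq:rate} is the cost of the target head. The second is the cost of the encoder when all heads are known. The third comes from tasks too rare to appear among the sources. The fourth is the cost of learning the encoder through heads that cannot be estimated.

The lower bounds for all terms but the third also hold for the mean distance $\E\,\E_y\TV$, the loss used in \cite{cheng}. When $n\le m$ the third term is dominated by the second, so $\eps_*$ is then the minimax rate for that loss too.

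\paragraph{One Sample versus Two}
For $n=1$ we have $\eps_{\rm pair}=m^{-1/(D_y+2)}$ for every $K$, and an estimator that ignores the sources is optimal. For $n=2$, a number of tasks polynomial in $m$ brings the rate down to $m^{-1/(d_*+2)}$, which is optimal even when $h_*$ is known. The gain is polynomial exactly when $D_y>d_*$.

\paragraph{Comparison with Existing Bounds}
For $n\ge2$, the last constraint in \eqref{eq:prog} forces $(n-1)a^{d_x+2}\eta^{d_y+2}\le1$ or $nKa^2\eta^{D_y+2}\le1$. We also have
\begin{equation}\label{eq:dstar}
a^{d_x}\eta^{d_y}\ge(a\eta)^{d_*}\qquad\text{for }0<\eta\le a\le1 .
\end{equation}
Hence $\eps_{\rm pair}\lesssim n^{-1/(d_*+2)}+(nK)^{-1/(D_y+2)}$, and $\eps_*$ is never of larger order than \eqref{eq:cheng}. For bounded $n$, the bound \eqref{eq:cheng} does not tend to zero.

The estimator of Theorem~\ref{thm:main} uses some target samples to choose its encoders. With many tasks this is unnecessary.

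\begin{cor}[Frozen encoder]\label{cor:frozen}
Let Assumptions~\ref{asp:tail}--\ref{asp:common} hold, with $n\ge2$ and $d_x\le D_y+d_y$. A CDM whose encoders use only source data has root mean square total variation error at most
\[
C\log^C(2m)\Big(m^{-\frac1{d_*+2}}+(nK)^{-\frac1{D_y+2}}+(n^2K)^{-\frac1{D_y+d_y+4}}+K^{-\frac12}\Big).
\]
\end{cor}

\subsection{Results without a Common Law of the Condition}

If the law of $y$ varies with the task, a pair of conditions carries information about its task, and \eqref{eq:idea} no longer applies. No other statistic can take its place.

\begin{thm}\label{thm:free}
Let $d_y\ge4$, $L\ge4$, $C_1\ge1$ and $C_2\le1/2$. For all $m,n,K$ and every estimator, some environment satisfying Assumptions~\ref{asp:tail}--\ref{asp:lip} has
\[
\E\,\E_{y\sim\P_y^0}\TV\big(\widehat\P_{x|y},\P^0_{x|y}\big)\ge c\,\Big(m^{-\frac1{D_y+2}}\wedge n^{-\frac8{d_y}}\Big).
\]
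\end{thm}

To reach an error $\eps<c\,m^{-1/(D_y+2)}$ one therefore needs $n\gtrsim\eps^{-d_y/8}$, however many tasks there are. The proof builds environments with different representations whose source data have exactly the same law.

\section{Conclusion and Discussion}

When the tasks share a law of the condition, the value of source data is described by three counts: samples, within-task pairs and tasks. Two samples per task are necessary and sufficient to reach the rate of a known representation, whenever that rate is better than learning alone. Without a shared law, the required task size is exponential in the dimension of the representation.

These results are statistical. The pairwise estimator searches its encoder class exhaustively, and our score is computed from a fitted density. We have not shown that a polynomial-time method, or a network trained by denoising score matching, attains the rate. The exponent $8/d_y$ in Theorem~\ref{thm:free} is not claimed to be sharp.

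\appendix

\section{Proofs in Section \ref{sec:gen}}\label{app:gen}

\subsection{Preliminaries}

Let $X_1,\dots,X_S$ be independent and let $t>0$. If $|X_i|\le b$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\frac1S\sum_i(X_i-\E X_i)\Big|\lesssim\Big(\frac1S\sum_i\E X_i^2\Big)^{1/2}\sqrt{\frac tS}+\frac{bt}S .
\end{equation}
If $0\le X_i\le b$, then $\E e^{X_i/b}\le e^{2\E X_i/b}$. So with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:cher}
\sum_iX_i\le2\sum_i\E X_i+bt .
\end{equation}

\begin{lemma}\label{lem:weights}
Let $\widehat\mu_v$ be the empirical frequencies of $N$ cells among $S$ independent conditions, and let $t=\log(2N/\delta)/S$. With probability at least $1-\delta$, the weights $\nu_v=\widehat\mu_v+3t$ are $CNt$-accurate.
\end{lemma}
\begin{proof}
By Bernstein's inequality, with this probability $|\widehat\mu_v-\mu_v|\le\sqrt{2\mu_vt}+t\le\mu_v/2+2t$ for all $v$. Then $\nu_v\ge\mu_v/2+t$ and $(\mu_v-\nu_v)^2\lesssim\mu_vt+t^2\lesssim\nu_vt$.
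\end{proof}

\subsection{Proof of Theorem \ref{thm:pair}}

Put $\beta=H/(n_0K)$ and $\Delta=\omega+\beta+\tau$, and note that $\tau^2=MJ\iota\beta/n_0$. For $K$-tuples of functions write $\langle f,g\rangle_K=\frac1K\sum_k\int\langle f^k,g^k\rangle\dif\mu$, with norm $\|\cdot\|_K$. Let $\theta=(\theta^k)_k$, where $\theta^k=\theta^{\P^k}$. On the set $\{h=c\}$ define
\[
\widehat\theta_h^k=\frac1{n_0\lambda_c}\sum_{i:\,h(y_i^k)=c}z_i^k,\qquad
\bar\theta_h^k=\E\widehat\theta_h^k=\frac{\mu_c}{\lambda_c}\,\theta_c^k .
\]
We use throughout that $\mu_c\le2\lambda_c$ and $\lambda_c\ge\tau/M$.

We will find a random variable $U_0$, not depending on $h$, such that with probability at least $1-3\delta/4$ every balanced $h$ satisfies
\begin{equation}\label{eq:goal}
|U(h)-U_0+\bar\cL(h)|\lesssim\sqrt{\Delta\,\bar\cL(h)}+\Delta .
\end{equation}
This suffices. For a fixed minimizer $h_0$ of $\bar\cL$, each count in \eqref{eq:bal} has mean at most $2n_0\lambda_c/J$. By \eqref{eq:cher}, $h_0$ is balanced except with probability $KMJe^{-\iota}\le\delta/4$, and then $U(\widehat h)\ge U(h_0)$. The left side of \eqref{eq:goal} is at most $\frac12\bar\cL(h)+C\Delta$. Hence $\frac12\bar\cL(\widehat h)\le\frac32\bar\cL(h_0)+2C\Delta$, and the theorem follows from $n_0\ge n/3$.

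\medskip\noindent\textbf{Step 1. The mean of $U$.}
Cauchy--Schwarz within each code and \eqref{eq:weights} give
\begin{equation}\label{eq:chi}
\sum_c\frac{(\mu_c-\lambda_c)^2}{\lambda_c}\le2\omega+2\tau .
\end{equation}
Let $F_c=\frac1K\sum_k\|\theta_c^k\|^2\in[0,1]$. By Pythagoras' theorem,
\begin{equation}\label{eq:bias}
\|\bar\theta_h-\theta\|_K^2=\bar\cL(h)+\sum_c\mu_c\Big(\frac{\mu_c}{\lambda_c}-1\Big)^2F_c\le\bar\cL(h)+4\Delta .
\end{equation}
We have $\mu_c^2/\lambda_c=\mu_c+(\mu_c-\lambda_c)+(\mu_c-\lambda_c)^2/\lambda_c$ and $\sum_c\mu_cF_c=\|\theta\|_K^2-\bar\cL(h)$. With \eqref{eq:chi}, this gives
\[
\langle\theta,\bar\theta_h\rangle_K=\sum_c\frac{\mu_c^2}{\lambda_c}F_c
=\|\theta\|_K^2-\bar\cL(h)+\sum_v(\mu_v-\nu_v)F_{h(v)}+\mathcal O(\Delta).
\]
Define $F_v$ like $F_c$, using the means $\theta_v^k$ over the cell $v$. It does not depend on $h$. Put $G_v=F_{h(v)}-F_v$. Then $|G_v|\le1$ and $G_v^2\le\frac4K\sum_k\|\theta_v^k-\theta_{h(v)}^k\|^2$, so $\sum_v\mu_vG_v^2\le4\bar\cL(h)$ by Jensen's inequality. Since $\nu_v\le2\mu_v+(\mu_v-\nu_v)^2/\nu_v$,
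\[
\Big|\sum_v(\mu_v-\nu_v)G_v\Big|\le\Big(\omega\sum_v\nu_vG_v^2\Big)^{1/2}\le\sqrt{\omega\,(8\bar\cL(h)+\omega)} .
\]
Thus, with $u_0=\|\theta\|_K^2+\sum_v(\mu_v-\nu_v)F_v$,
\begin{equation}\label{eq:mean}
\big|\langle\theta,\bar\theta_h\rangle_K-u_0+\bar\cL(h)\big|\lesssim\sqrt{\Delta\,\bar\cL(h)}+\Delta .
\end{equation}

\medskip\noindent\textbf{Step 2. The size of $\widehat\theta_h-\bar\theta_h$.}
Sort the first half of task $k$ into $2MJ$ buckets $b=(c,u,\pm)$, according to the code and the nonzero value of $z$. Add one bucket for $z=0$. Let $\widehat P^k$ and $P^k$ be the empirical and true bucket distributions. In the sums below, $b$ runs over the $2MJ$ buckets and $c$ is the code of $b$. We have
\[
\|\widehat\theta_h-\bar\theta_h\|_K^2\le\frac4K\sum_{k,b}\frac J{\lambda_c}(\widehat P_b^k-P_b^k)^2 .
\]
If $h$ is balanced, then $\widehat P_b^k+P_b^k\le6\lambda_c/J+\iota/n_0$. Using $(p-q)^2\le2(p+q)(\sqrt p-\sqrt q)^2$ and $(\sqrt p-\sqrt q)^2\le p+q$, we get
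\begin{equation}\label{eq:split}
\frac J{\lambda_c}(\widehat P_b^k-P_b^k)^2\le12\Big(\sqrt{\widehat P_b^k}-\sqrt{P_b^k}\Big)^2+\frac{2J\iota}{n_0}\cdot\frac{\widehat P_b^k+P_b^k}{\lambda_c}.
\end{equation}

The first terms sum over $b$ to at most $12\,\KL(\widehat P^k\|P^k)$. The empirical distribution takes at most $(n_0+1)^{2MJ}$ values, and each value $Q$ has probability at most $e^{-n_0\KL(Q\|P^k)}$. So $\E e^{n_0\KL(\widehat P^k\|P^k)}\le e^{2MJ\iota}$. By independence and Markov's inequality, except with probability $e^{-H}$,
\[
\frac1K\sum_k\KL(\widehat P^k\|P^k)\le\frac{2MJ\iota}{n_0}+\beta .
\]

For the second terms, the variables $1/\lambda_{h(y_i^k)}$ are independent, are at most $M/\tau$, and have mean at most $2M$. By \eqref{eq:cher}, except with probability $e^{-H}$,
\[
\frac1K\sum_{k,b}\frac{\widehat P_b^k+P_b^k}{\lambda_c}\le6M+\frac{M\beta}\tau .
\]
Insert both bounds in \eqref{eq:split}. On these two events, if $h$ is balanced,
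\begin{equation}\label{eq:var}
\|\widehat\theta_h-\bar\theta_h\|_K^2\lesssim\frac{MJ\iota}{n_0}+\beta+\tau .
\end{equation}

\medskip\noindent\textbf{Step 3. The fluctuations of $U$.}
For a tuple $f$, let
\[
Z(f)=\frac1{n_0K}\sum_{k,i}\langle z_i^k,f^k(y_i^k)\rangle-\langle\theta,f\rangle_K ,
\]
and define $\tilde Z(f)$ in the same way from the second halves. For fixed $f$, \eqref{eq:facts} and \eqref{eq:bern} show that, except with probability $2e^{-H}$,
\begin{equation}\label{eq:Z}
|Z(f)|\lesssim\sqrt\beta\,\|f\|_K+\beta\sqrt J\,\sup_{k,y}\|f^k(y)\|_\infty .
\end{equation}
The same holds for $\tilde Z$.

By definition, $U(h)=\langle\theta,\widehat\theta_h\rangle_K+\tilde Z(\widehat\theta_h)$. Exchanging sums gives
\[
\langle\theta,\widehat\theta_h\rangle_K=\frac1{n_0K}\sum_{k,i}\langle z_i^k,\bar\theta_h^k(y_i^k)\rangle=\langle\theta,\bar\theta_h\rangle_K+Z(\bar\theta_h).
\]
With $U_0=u_0+Z(\theta)+\tilde Z(\theta)$, we therefore have
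\[
U(h)-U_0=\big(\langle\theta,\bar\theta_h\rangle_K-u_0\big)+Z(\bar\theta_h-\theta)+\tilde Z(\widehat\theta_h-\theta).
\]
The first term is handled by \eqref{eq:mean}. The entries of $\sqrt J(\bar\theta_h-\theta)$ are at most $3$ in absolute value. So \eqref{eq:Z} and \eqref{eq:bias} bound the second term by the right side of \eqref{eq:goal}.

For the third term, condition on the first halves. They determine $\widehat\theta_h$ and whether $h$ is balanced. If it is, the entries of $\sqrt J\,\widehat\theta_h$ are at most $4+MJ\iota/(n_0\tau)=4+\tau/\beta$ in absolute value. By \eqref{eq:Z}, \eqref{eq:bias} and \eqref{eq:var},
\[
|\tilde Z(\widehat\theta_h-\theta)|\lesssim\sqrt{\beta\Big(\bar\cL(h)+\Delta+\frac{MJ\iota}{n_0}\Big)}+\beta+\tau\lesssim\sqrt{\Delta\,\bar\cL(h)}+\Delta .
\]
Over all $h$, the exceptional events have probability at most $6|\cH|e^{-H}=3\delta/4$. This proves \eqref{eq:goal}. \qed

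\subsection{Proofs of Propositions \ref{prop:meta} and \ref{prop:table}}

\begin{proof}[Proof of Proposition \ref{prop:meta}]
Let $\pi_h$ have density $\one\{h(y)=h(y')\}/\mu_{h(y)}$ with respect to $\mu\otimes\mu$. It is a probability measure, and $\KL(\pi_h\|\mu\otimes\mu)=\sum_c\mu_c\log(1/\mu_c)\le\log M$. With $d_\P(y,y')=b\wedge\|\theta^\P(y)-\theta^\P(y')\|^2$, we have $\cL(\P,h)=\frac12\int d_\P\,\dif\pi_h$.

Let $G=\E_\P d_\P-\frac2K\sum_kd_{\P^k}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E e^{KG(y,y')/(2b)}\le1$ for each $(y,y')$. The Donsker--Varadhan inequality gives, for all $h$ at once,
\[
\frac12\int G\,\dif\pi_h\le\frac bK\Big(\log M+\log\int e^{KG/(2b)}\dif(\mu\otimes\mu)\Big).
\]
The last logarithm has nonpositive mean, by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:table}]
The error equals $\cL(\P,h)+\sum_c\mu_c\|\widehat\theta_c-\theta_c^\P\|^2$. Let $m_c\sim\mathrm{Bin}(m,\mu_c)$ count the samples with code $c$. Since $\|z\|^2\le J$,
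\[
\E\|\widehat\theta_c-\theta_c^\P\|^2\le J\,\E\frac{\one\{m_c>0\}}{m_c}+\P(m_c=0)\le\E\frac{2J+1}{m_c+1}\le\frac{3J}{m\mu_c}.\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:dist}}\label{app:dist}

\subsection{Proof of Lemma \ref{lem:scales}}

\paragraph{Regularity}
Fix a task. Let $p=p(\cdot|y)$, $p'=p(\cdot|y')$ and $\rho=\|h_*(y)-h_*(y')\|$. The score $s=\nabla\log p$ satisfies $\|s(x)\|\le B+L\|x\|$. So $\nabla^2p=p\,(ss^\top+\nabla s)$ is bounded by a constant.

The function $G=\log(p/p')$ is $L\rho$-Lipschitz, and $\E_pG\ge0\ge\E_{p'}G$. Both densities have bounded first moments, so $|G(x)|\lesssim\rho(1+\|x\|)$. Also $|p-p'|\le(p\vee p')|G|$ and $\nabla(p-p')=(p-p')s+p'\nabla G$. The Gaussian tails now give
\begin{equation}\label{eq:reg}
\|\nabla^2p\|_\infty\lesssim1,\qquad\|p-p'\|_\infty+\|\nabla(p-p')\|_\infty\lesssim\rho .
\end{equation}

\paragraph{Responses}
We use piecewise affine multiwavelets \cite{alpert}, with inner product $\langle f,g\rangle=(2R)^{-d_x}\int_\Omega fg$. Let $V_j$ be the space of functions that are affine on each of the $2^{jd_x}$ dyadic subcubes of $\Omega$ and vanish outside $\Omega$. Put $W_0=V_0$ and $W_j=V_j\ominus V_{j-1}$.

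For $j\ge1$, rescale a fixed orthonormal basis of $W_1$ to each cube of level $j-1$. For $j=0$, take a fixed orthonormal basis of $W_0$. This gives an orthonormal basis $\varphi_{j,1},\dots,\varphi_{j,J}$ of $W_j$ with
\[
J\asymp2^{jd_x},\qquad\sum_u|\varphi_{j,u}(x)|\lesssim\sqrt J,\qquad\langle|\varphi_{j,u}|,1\rangle\lesssim1/\sqrt J .
\]
Given $x$, let $z=\sqrt J\,\mathrm{sign}(\varphi_{j,u}(x))\,e_u$ with probability $|\varphi_{j,u}(x)|/(A(2R)^{d_x}\sqrt J)$ for each $u$, and let $z=0$ otherwise. For a large constant $A$, these probabilities sum to at most one, and \eqref{eq:resp} holds because $p\le C_1$. The coordinates of $\theta_j^\P(y)$ are $\langle\varphi_{j,u},p\rangle/A$.

The projection of a function $f$ on $W_0$ has norm at most $\|f\|_\infty$. For $j\ge1$, its projection on $W_j$ has norm at most $\mathrm{dist}(f,V_{j-1})\lesssim R2^{-j}\|\nabla f\|_\infty$. Taking $f=p-p'$ proves \eqref{eq:scale-lip}.

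Finally, set $\widehat g=A\sum_{j\le j_*}\sum_u\widehat\theta_{j,u}\varphi_{j,u}$. Taylor's theorem and \eqref{eq:reg} give $\mathrm{dist}(p,V_{j_*})\lesssim R^24^{-j_*}$. Then \eqref{eq:recon} follows from orthogonality and $\|f\|_{L^1(\Omega)}\le(2R)^{d_x}\langle f,f\rangle^{1/2}$. \qed

\subsection{Proof of the Upper Bound in Theorem \ref{thm:main}}

Write $\lessapprox$ for inequalities up to a factor $C\log^C(2m)$. Let $q=d_x+d_y+D_y+4$. Discarding data, we replace $n$ and $K$ by $n\wedge m^q$ and $K\wedge m^q$. Any term of $\eps_*$ that changes is at most $1/m$ afterwards, so $\eps_*$ grows by at most a constant factor.

Write $\eps=\eps_*$. We may assume $m\ge6$ and $\eps\le1$, since the claim is otherwise trivial. Note that $\eps^2\ge1/m$. Take $\delta=1/m$. Since $\cL\le1$, each exceptional event of Theorem~\ref{thm:pair} or Lemma~\ref{lem:weights} adds at most $1/m$ to an expectation.

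Choose $R\asymp\sqrt{\log m}$ so that every $p(\cdot|y)$ has mass at most $1/m$ outside $\Omega$. Let $j_*$ be the largest $j$ with $4^{-j}\ge\eps$. Split the target sample into three parts of size $m'=\lfloor m/3\rfloor\ge m/4$.

\medskip\noindent\textbf{Step 1. Encoder classes.}
For $0<\eta\le1$, cut $[0,1]^{D_y}$ and $[0,1]^{d_y}$ into $N$ and $M$ cubes of side $1/\lceil1/\eta\rceil$. Let $\cH_\eta$ consist of all maps that send each cube of the first grid to the center of a cube of the second. Then
\[
N\lesssim\eta^{-D_y},\qquad M\lesssim\eta^{-d_y},\qquad\log|\cH_\eta|=N\log M .
\]
Some $h_\eta\in\cH_\eta$ has $\sup_y\|h_\eta(y)-h_*(y)\|\le C_3\eta$, where $C_3=L\sqrt{D_y}+\sqrt{d_y}$.

Fix a scale $j\le j_*$ and its response. Put $a=2^{-j}$ and $\eta=\eps/a$, so that $\eps\le\eta\le a$ and $J\lesssim a^{-d_x}$. By \eqref{eq:scale-lip} and \eqref{eq:dstar}, for every task,
\begin{equation}\label{eq:base}
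\cL(\P,h_\eta)\lessapprox\eps^2,\qquad MJ\lesssim\eps^{-d_*}\le m\eps^2 .
\end{equation}

\medskip\noindent\textbf{Step 2. Learning the encoder of one scale.}
We construct $\widehat h\in\cH_\eta$, without using the third part of the target sample, such that
\begin{equation}\label{eq:level}
\E\,\cL(\P^0,\widehat h)\lessapprox\eps^2 .
\end{equation}

\emph{Case 1: $ma^2\eta^{D_y+2}>1$, or $nK\le m$, or $K\le2$.}
Here $N\lesssim m\eps^2$. Under the first condition this is immediate. Under the other two it follows from $\eta\ge\eps\gtrsim m^{-1/(D_y+2)}$. Compute weights from the first part of the target sample, so that $\omega\lessapprox N/m$. Run the pairwise estimator over $\cH_\eta$ on the second part, viewed as a single task. Theorem~\ref{thm:pair} and \eqref{eq:base} give
\[
\E\,\cL(\P^0,\widehat h)\lessapprox\eps^2+\frac Nm+\sqrt{\frac{MJ}m\cdot\frac Nm}\lesssim\eps^2 .
\]

Outside Case 1, the pair $(a,\eta)$ satisfies every constraint of \eqref{eq:prog} except possibly the last. It must violate the last, because $a\eta=\eps>\eps_{\rm pair}$. Hence $n\ge2$, and
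\begin{equation}\label{eq:counts}
\frac{MJN}{n^2K}\lesssim\eps^4,\qquad \frac N{nK}\lesssim\frac{\eps^{-D_y}}{m+nK}\le\eps^2 .
\end{equation}
Form three disjoint groups of $\lfloor K/3\rfloor\ge K/5$ source tasks. Compute weights from the conditions of the first group, so that $\omega\lessapprox\eps^2$.

\emph{Case 2: not Case 1, and $n\le m$.}
Run the pairwise estimator over $\cH_\eta$ on the third group together with the target. Use $n\wedge m'\ge2\vee(n/4)$ samples of each. These tasks and their samples are i.i.d., and the estimator is symmetric in them. So $\E\,\cL(\P^0,\widehat h)$ equals the expected average of $\cL(\cdot,\widehat h)$ over these tasks. Theorem~\ref{thm:pair}, \eqref{eq:base} and \eqref{eq:counts} give \eqref{eq:level}.

\emph{Case 3: not Case 1, and $n>m$.}
We first shorten the class using the second group. Let $r=\eta\vee m^{-1/(D_y+2)}$. For $h'\in\cH_r$, put
\[
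\cH(h')=\Big\{h\in\cH_\eta:\ \sup_y\|h(y)-h'(y)\|\le2C_3r\Big\}.
\]
For each nonempty $\cH(h')$, run the pairwise estimator over it on the second group, with $n$ samples per task. Let $\widehat\cH$ be the list of outputs, and let $\widetilde h$ be the output for $h'=h_r$.

The class $\cH(h_r)$ contains $h_\eta$. By Theorem~\ref{thm:pair}, \eqref{eq:base} and \eqref{eq:counts}, the expected average error of $\widetilde h$ on the second group is $\lessapprox\eps^2$. Every member of $\cH(h_r)$ is uniformly within $3C_3r$ of $h_*$. So, by \eqref{eq:scale-lip}, Proposition~\ref{prop:meta} applies to this class with $b\lessapprox a^2r^2$. It gives
\[
\E\,\E_{\P\sim\Pmeta}\cL(\P,\widetilde h)\lessapprox\eps^2+\frac{a^2r^2}K\lesssim\eps^2 ,
\]
where we used $a\eta=\eps$ and the third term of \eqref{eq:rate}.

Now run the pairwise estimator over $\widehat\cH$ on the third group together with the target, using $m'$ samples of each. The list is independent of these tasks. By the third term of \eqref{eq:rate} again,
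\[
\log|\widehat\cH|\lessapprox r^{-D_y}\le m^{D_y/(D_y+2)}\le mK\eps^2 .
\]
Symmetry, Theorem~\ref{thm:pair} with comparator $\widetilde h$, and \eqref{eq:base} give \eqref{eq:level}.

\medskip\noindent\textbf{Step 3. From encoders to samples.}
At each scale, fit a table on the third part of the target sample. By Proposition~\ref{prop:table}, \eqref{eq:base} and \eqref{eq:level}, its mean squared error is $\lessapprox\eps^2$. There are $\mathcal O(\log m)$ scales, and $4^{-j_*}<4\eps$. So \eqref{eq:recon} and the choice of $R$ give
\[
\E\,\E_y\|\widehat g(\cdot|y)-p(\cdot|y)\|_{L^1}^2\lessapprox\eps^2 ,
\]
where $p$ is the target density.

Fix $y$. Let $\widehat p=\widehat g_+/\int\widehat g_+$, or the uniform density on $\Omega$ if $\widehat g_+=0$. Then $\TV(\widehat p,p)\le\|\widehat g-p\|_{L^1}$. Run \eqref{eq:sde} with $\widehat s=\nabla\log\widehat p_t$, $T=\log m$ and $T_0=1/m$. The drift is Lipschitz because $\widehat p$ has compact support. Started from $\widehat p_T$, the equation would return $\widehat p_{T_0}$. By data processing,
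\begin{align*}
\TV(\widehat\P_{x|y},p)&\le\TV(\phi,\widehat p_T)+\TV(\widehat p_{T_0},p)\\
&\le2\,\TV(\widehat p,p)+\TV(\phi,p_T)+\TV(p_{T_0},p).
\end{align*}
Pinsker's inequality and convexity of $\KL$ give $\TV(\phi,p_T)\lesssim e^{-T}$. Translating $X\sim p$ by a vector $u$ changes its density by at most $\|u\|\,\|\nabla p\|_{L^1}$ in $L^1$. Scaling it by $e^{-t}$ changes the density by at most $t\,\|d_xp+x\cdot\nabla p\|_{L^1}$. Both norms are bounded, so $\TV(p_{T_0},p)\lesssim\sqrt{T_0}\le\eps$. \qed

\begin{proof}[Proof of Corollary \ref{cor:frozen}]
Cap $n$ and $K$ as above, and let $\eps$ be the sum of the four terms in the corollary. We may assume $\eps\le1$, which forces $K\ge2$. Since $d_x\le D_y+d_y$, every scale has
\[
MJN\lesssim a^{D_y+d_y-d_x}\eps^{-D_y-d_y}\le n^2K\eps^4,\qquad N\lesssim nK\eps^2 .
\]
In place of Step 2, compute weights from half of the source tasks and run the pairwise estimator on the other half. Then \eqref{eq:frozen} bounds the error of each table by $\lessapprox\eps^2$. The rest of Step 3 is unchanged.
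\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}\label{app:lower}

Fix $0<\eta\le a\le1$ with $1/a$ and $1/\eta$ integers. The values chosen below are rounded down to this form. Rounding preserves the constraints and changes $a\eta$ by a factor of at most $4$. Let $\gamma=c_0a\eta$ for a small constant $c_0$.

\paragraph{Conditions and representations}
Cut $[0,1]^{D_y}$ into $N=\eta^{-D_y}$ cells $v$ of side $\eta$. Let $S_v$ be the concentric cube of side $\eta/2$. Let $\pi_v$ be a smooth density supported in its interior, and let $\mu=\frac1N\sum_v\pi_v$. The \emph{class} $c(v)\in[0,1]^{d_y}$ is the vector of the first $d_y$ coordinates of the center of $v$. There are $M=\eta^{-d_y}$ classes, all of the same size.

For $\xi\in\{\pm1\}^N$, set
\[
h_\xi(y)=c(v)+\eta\,(\xi_v/4,\ o_v)\qquad(y\in S_v).
\]
The offsets $o_v\in[-\frac14,\frac14]^{d_y-1}$ are zero in this subsection. In the next, only their first three coordinates may be nonzero.

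Suppose the centers of $v\ne v'$ are at distance $t\ge\eta$. Then $S_v$ and $S_{v'}$ are at least $t/2$ apart, and the values of $h_\xi$ differ by at most $t+\eta\le2t$. By Kirszbraun's theorem and projection onto the cube, $h_\xi$ extends to a $4$-Lipschitz map into $[0,1]^{d_y}$.

\paragraph{Heads}
Fix a smooth $\psi\ne0$, supported in $(0,1)^{d_x}$, with $\int\psi=0$. For $u\in\{0,\dots,1/a-1\}^{d_x}$, let $\psi_u(x)=\psi(x/a-u)$. It is supported in the cube $I_u=a(u+[0,1)^{d_x})$. Fix a smooth $\chi$, supported in $(-\frac12,\frac12)^{d_y}$, that equals $\pm1$ on $\{\pm\frac14\}\times[-\frac14,\frac14]^{d_y-1}$. For $\zeta_{uc}\in\{0,\pm1\}$, define
\[
g_\zeta(x,w)=\phi(x)+\gamma\sum_{u,c}\zeta_{uc}\,\psi_u(x)\,\chi\Big(\frac{w-c}\eta\Big).
\]
The perturbation $G=g_\zeta-\phi$ is smooth, is supported in $x\in(0,1)^{d_x}$, and integrates to zero in $x$. Since $\eta\le a$,
\begin{equation}\label{eq:valid}
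|G|+\|\nabla_xG\|+\|\nabla_wG\|+\|\nabla_x^2G\|+\|\nabla_w\nabla_xG\|\lesssim c_0 .
\end{equation}
For any such $G$ and small $c_0$, we have $\phi/2\le\phi+G\le2\phi$. The score $-x+\nabla_x\log(1+G/\phi)$ is $2$-Lipschitz in each variable and vanishes at $x=0$.

Let $\P_{\xi,\zeta}$ be the task with marginal $\mu$, representation $h_\xi$ and head $g_\zeta$. Its conditional density is
\[
p(x|y)=\phi(x)+\gamma\,\xi_v\sum_u\zeta_{u,c(v)}\psi_u(x)\qquad(y\in S_v).
\]
Its joint density is smooth, so Assumptions~\ref{asp:tail}--\ref{asp:common} hold.

\paragraph{Assouad's argument}
Write $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is subadditive over products, and $\TV\le\Hel$. Suppose the target has signs $\zeta^0_{uc}=\pm1$. Fix one of the vectors $\xi$ and $\zeta^0$, and draw the other uniformly.

Each random sign controls the target's joint density on its own set, and these sets are disjoint. The $L^1$ distances between the two possibilities sum to $2\gamma\|\psi\|_{L^1}$. Suppose that flipping any one sign changes the law of the data by $\Hel^2\le1/4$. Then Assouad's argument \cite[Chapter 2]{tsybakov}, a two-point test on each set, gives
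\begin{equation}\label{eq:assouad}
\E\,\E_y\TV(\widehat\P_{x|y},\P^0_{x|y})\ge\gamma\|\psi\|_{L^1}/4\gtrsim a\eta .
\end{equation}
In each of the four cases below, a flip has $\Hel^2\lesssim c_0^2$, so \eqref{eq:assouad} applies for small $c_0$.

\paragraph{First term}
Fix $\xi\equiv1$, and let each task draw its own uniform signs $\zeta$. The source data are independent of $\zeta^0$. Flipping one $\zeta_{uc}^0$ has $\Hel^2\lesssim m\gamma^2a^{d_x}\eta^{d_y}$. Take either $a=1$ and $\eta=m^{-1/(d_y+2)}$, or $a=\eta=m^{-1/(d_x+d_y+4)}$. The larger of the two values of $a\eta$ is $m^{-1/(d_*+2)}$.

\paragraph{Second term}
Let $a=1$, and let $\zeta\equiv1$ in all tasks. Flipping $\xi_v$ has $\Hel^2\lesssim(m+nK)\gamma^2\eta^{D_y}$. Take $\eta=(m+nK)^{-1/(D_y+2)}$.

\paragraph{Third term}
Let $a=1$ and $\eta=m^{-1/(D_y+2)}$. A task has $\zeta\equiv1$ with probability $1/(2K)$, and $\zeta\equiv0$ otherwise. With probability at least $1/(4K)$, the target is of the first kind and all sources are of the second. Given this event, flipping $\xi_v$ has $\Hel^2\lesssim m\gamma^2\eta^{D_y}$. So \eqref{eq:assouad} holds conditionally, and $\mathfrak R^2\gtrsim\eta^2/K$.

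\paragraph{Fourth term}
Let $(a,\eta)$ attain \eqref{eq:prog}. Let each task draw its own uniform signs $\zeta$, and reveal $\zeta^0$ to the learner. Flip $\xi_v$. The target sample contributes $\Hel^2\lesssim m\gamma^2\eta^{D_y}\le c_0^2$.

Now consider one source task. For each of its samples, condition on the cell of $y$ and on the cube $I_u$, if any, that contains $x$. The law of this information depends on neither $\xi$ nor $\zeta$, because $\int\psi_u=0$. Group the samples by $(u,c)$. Different groups involve different signs $\zeta_{uc}$, so they are conditionally independent. Only groups with $c=c(v)$ are affected by the flip.

Suppose such a group has $n_1$ samples in cell $v$ and $n_2$ in other cells. Let $A_\pm$ be the density of the former given $\xi_v\zeta_{uc}=\pm1$. Let $B_\pm$ be the density of the latter given $\zeta_{uc}=\pm1$. Then
\[
\Hel^2(A_+,A_-)\lesssim n_1\gamma^2,\qquad\Hel^2(B_+,B_-)\lesssim n_2\gamma^2 .
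\]
Under $\xi_v=\pm1$, the group has density $Q_\pm=\frac12(A_\pm B_++A_\mp B_-)$. Therefore
\[
\frac{(Q_+-Q_-)^2}{Q_++Q_-}=\frac12\cdot\frac{(A_+-A_-)^2}{A_++A_-}\cdot\frac{(B_+-B_-)^2}{B_++B_-}.
\]
Since $\Hel^2(p,q)\le\int\frac{(p-q)^2}{p+q}\le2\,\Hel^2(p,q)$, integration gives $\Hel^2(Q_+,Q_-)\lesssim n_1n_2\gamma^4$.

The sum of $n_1n_2$ over groups counts ordered pairs of distinct samples. In each pair, the first lies in cell $v$, the second lies in class $c(v)$, and both lie in the same cube $I_u$. The mean of this sum is at most $n(n-1)\eta^{D_y}\eta^{d_y}a^{d_x}$. So all the sources together contribute
\[
\Hel^2\lesssim n(n-1)K\,\gamma^4a^{d_x}\eta^{D_y+d_y}\le c_0^4 .
\]
Now \eqref{eq:assouad} gives $\mathfrak R\gtrsim\eps_{\rm pair}$. \qed

\subsection{Proof of Theorem \ref{thm:free}}

We add decoy tasks to the last environment. The decoys are compatible with every $h_\xi$, and their frequencies cancel all information about $\xi$. We first write sampling without replacement as a signed mixture of independent sampling, with bounded weights.

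\begin{lemma}\label{lem:signed}
Let $\ell=16n^4$. There are real numbers $\alpha_S$, indexed by the nonempty sets $S\subseteq\{1,\dots,\ell\}$, with $\sum_S|\alpha_S|\le2$, such that for all probability measures $Q_1,\dots,Q_\ell$,
\begin{equation}\label{eq:signed}
\frac{(\ell-n)!}{\ell!}\sum_{i_1,\dots,i_n\ \mathrm{distinct}}Q_{i_1}\otimes\dots\otimes Q_{i_n}
=\sum_S\alpha_S\Big(\frac1{|S|}\sum_{i\in S}Q_i\Big)^{\otimes n}.
\end{equation}
\end{lemma}

\begin{proof}
Draw a uniform set $S$ of size $j$, and then $n$ independent uniform indices from $S$. Their coincidences define a partition of $\{1,\dots,n\}$. A given partition with $b$ blocks has probability $j^{-(n-b)}\prod_{i<b}(1-i/j)$. This is a polynomial in $1/j$ of degree less than $n$, whose value at $0$ is $\one\{b=n\}$. Given the partition, the $b$ distinct indices form a uniform ordered sample from $\{1,\dots,\ell\}$, whatever $j$ is.

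It therefore suffices to find numbers $\alpha_j$ with $\sum_j|\alpha_j|\le2$ and $\sum_j\alpha_jF(1/j)=F(0)$ for all polynomials $F$ of degree at most $n$. We then put $\alpha_S=\alpha_{|S|}/\binom\ell{|S|}$.

Let $j_0=4n^2$, so that $\ell=j_0^2$, and let $\|F\|$ be the maximum of $|F|$ on $[0,1/j_0]$. Markov's polynomial inequality gives $\|F'\|\le2n^2j_0\|F\|$. Every point of the interval is within $j_0^{-2}$ of some $1/j$ with $j_0\le j\le\ell$. Hence $\|F\|\le\max_j|F(1/j)|+\frac12\|F\|$, and so $|F(0)|\le2\max_j|F(1/j)|$. The Hahn--Banach theorem now provides the $\alpha_j$.
\end{proof}

Use the construction of Appendix~\ref{app:lower} with $a=1$ and
\[
1/\eta=\big\lceil m^{1/(D_y+2)}\vee\ell^{2/d_y}\big\rceil ,
\]
so that $M\ge\ell^2$. There is now a single index $u$, which we omit.

\medskip\noindent\textbf{Step 1. Offsets.}
Let $g=\lceil(N/M)^{1/3}\rceil$. Give the $N/M$ cells of each class distinct offsets, whose first three coordinates lie on a grid in $[-\frac14,\frac14]^3$ with $g^3$ points and spacing $1/(2g)$. For distinct cells of one class, put $\rho(v,v')=1/\|o_v-o_{v'}\|\ge1$. Put $\rho(v,v)=1$, and put $\rho(v,v')=0$ for cells of different classes.

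The sum of $\|k\|^{-2}$ over nonzero $k\in\mathbb Z^3$ with $\|k\|_\infty\le g$ is $\mathcal O(g)$. Also $g^3\le8N/M$. So for every $v$,
\begin{equation}\label{eq:rho}
\frac1N\sum_{v'}\rho(v,v')^2\le\frac CM .
\end{equation}

Draw a list $\mathbf v=(v_1,\dots,v_\ell)$ of independent uniform cells, and let $\rho_i=\max_j\rho(v_i,v_j)\ge1$. Call the index $i$ \emph{crowded} if $c(v_j)=c(v_i)$ for some $j\ne i$. We claim that
\begin{equation}\label{eq:forest}
\E\prod_{i\ \mathrm{crowded}}2\rho_i\le C .
\end{equation}

Order the pairs $\{i,j\}$ by $\rho(v_i,v_j)$, breaking ties in a fixed way. Let each crowded $i$ select the largest pair that contains it. This pair has value $\rho_i$. The selected pairs form a forest, since the smallest edge of a cycle would be selected by neither endpoint. Each pair is selected at most twice. So the product in \eqref{eq:forest} is at most
\[
\sum_{\text{forests }F}\ \prod_{\{i,j\}\in F}4\rho(v_i,v_j)^2 .
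\]
Integrate out one leaf at a time, using \eqref{eq:rho}. The term of $F$ has mean at most $(4C/M)^{|F|}$. The sum of these means is at most $(1+4C/M)^{\ell^2}\le e^{4C}$, which proves \eqref{eq:forest}.

\medskip\noindent\textbf{Step 2. Decoy tasks.}
For a list $\mathbf v$, signs $\sigma\in\{\pm1\}^\ell$ and a nonempty set $S$, define the joint densities
\[
Q_i^{\pm}(x,y)=\pi_{v_i}(y)\Big(\phi(x)\pm\frac\gamma{\rho_i}\psi(x)\Big),\qquad
Q_{\mathbf v,\sigma,S}=\frac1{|S|}\sum_{i\in S}Q_i^{\sigma_i}.
\]
The decoy $Q_{\mathbf v,\sigma,S}$ has a smooth density. On each set $S_v$ that it charges, its conditional density is $\phi+t_v\psi$ with $|t_v|\le\gamma/\rho_v$. Here $\rho_v$ is the common value of $\rho_i$ over the indices with $v_i=v$.

Let $\kappa$ be smooth, supported in the open unit ball of $\R^{d_y-1}$, with $\kappa(0)=1$. Write $w^v=(w-c(v))/\eta$, and let $w^v_{-1}$ be this vector without its first coordinate. Consider the head
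\[
\phi(x)+\psi(x)\sum_vt_v\,\chi(w^v)^2\,\kappa\big(2\rho_v(w^v_{-1}-o_v)\big),
\]
where the sum is over the charged cells. The summands have disjoint supports: $\chi$ separates different classes, and within a class $\frac1{2\rho_v}+\frac1{2\rho_{v'}}\le\|o_v-o_{v'}\|$. Each summand has gradient $\lesssim|t_v|\rho_v/\eta\le c_0$, so \eqref{eq:valid} holds.

At $w=h_\xi(y)$ with $y\in S_v$, this head equals $\phi+t_v\psi$ for both values of $\xi_v$. Thus every decoy satisfies Assumptions~\ref{asp:tail}--\ref{asp:lip} with every representation $h_\xi$.

\medskip\noindent\textbf{Step 3. Cancellation.}
Let $Q_i=\pi_{v_i}(y)\big(\phi(x)+\gamma\xi_{v_i}\zeta_{c(v_i)}\psi(x)\big)$. The average over $\mathbf v$ of the left side of \eqref{eq:signed} is $\P_{\xi,\zeta}^{\otimes n}$. That side is affine in each $Q_i$, and
\[
Q_i=\sum_{\sigma_i=\pm1}\frac{1+\sigma_i\rho_i\xi_{v_i}\zeta_{c(v_i)}}2\,Q_i^{\sigma_i},
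\]
with coefficients that sum to one. Expand in every $i$, apply Lemma~\ref{lem:signed}, and average over uniform signs $\zeta$. This gives
\[
\E_\zeta\P_{\xi,\zeta}^{\otimes n}=\sum_{\mathbf v,\sigma,S}\Gamma_\xi(\mathbf v,\sigma,S)\,Q_{\mathbf v,\sigma,S}^{\otimes n},\qquad
\Gamma_\xi(\mathbf v,\sigma,S)=\frac{\alpha_S}{(2N)^\ell}\,\E_\zeta\prod_{i=1}^\ell\big(1+\sigma_i\rho_i\xi_{v_i}\zeta_{c(v_i)}\big).
\]
Comparing total masses shows that $\sum\Gamma_\xi=1$.

If $i$ is not crowded, then $\zeta_{c(v_i)}$ occurs in one factor only, and that factor averages to one. Hence
\[
|\Gamma_\xi|\le\bar\Gamma:=\frac{|\alpha_S|}{(2N)^\ell}\prod_{i\ \mathrm{crowded}}2\rho_i .
\]
The bound $\bar\Gamma$ does not depend on $\xi$. By \eqref{eq:forest}, its total mass $W$ satisfies $1\le W\le C$.

Define an environment for each $\xi$ as follows. With probability $1/W$, draw uniform signs $\zeta$ and output $\P_{\xi,\zeta}$. Output each decoy $Q_{\mathbf v,\sigma,S}$ with probability $(\bar\Gamma-\Gamma_\xi)(\mathbf v,\sigma,S)/W$. These probabilities are nonnegative and sum to one. The $n$ samples of a source task have law
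\[
\frac1W\sum_{\mathbf v,\sigma,S}\bar\Gamma(\mathbf v,\sigma,S)\,Q_{\mathbf v,\sigma,S}^{\otimes n},
\]
which does not depend on $\xi$. So the source data carry no information about $\xi$, whatever $K$ is.

With probability $1/W$, the target is $\P_{\xi,\zeta^0}$. Reveal this event and $\zeta^0$ to the learner. Flipping $\xi_v$ then has $\Hel^2\lesssim m\gamma^2\eta^{D_y}\le c_0^2$. By \eqref{eq:assouad}, the mean total variation error, averaged over $\xi$, is at least
\[
\frac{c\,\eta}W\gtrsim m^{-1/(D_y+2)}\wedge n^{-8/d_y}.
\]
Some $\xi$ has an error at least this large. \qed

\end{document}
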